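# PARALLEL COMPLEXITY OF SOLVING SPARSE SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much communication is needed to halve the residual of a nonlinear system in $n$ unknowns under the hypotheses of T. Altman's method of *contractor directions*, imposed on the whole space: $\|P'^{\mathrm T}P\|\ge c\|P\|$ and $\|P'\|\le\kappa c$, with no prescribed Lipschitz constant for $P'$. If messages travel along the sparsity pattern and local computation is free, the randomized complexity is $\Theta(\kappa\log n)$ rounds, for $\kappa$ between an absolute constant and $\sqrt n$.

Shared memory does not remove the logarithm. We construct smooth underdetermined systems of bounded degree and bounded condition number on which halving the residual takes time at least $\log_3 n-O(1)$ on a CREW PRAM with any number of processors. For linear systems with the same bounds, constant time suffices. The lower bounds are unconditional.

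## 1. INTRODUCTION

T. Altman [1] applied contractor directions [2] to systems whose squared residual satisfies the gradient inequality of Polyak [3]. His convergence proof needs no Lipschitz constant, and one iteration takes parallel time $O(\log m+\log n)$ for $m$ equations in $n$ unknowns. That estimate assumes that an equation can be evaluated in time independent of $n$, as happens when it contains few unknowns. If each unknown also occurs in few equations, the logarithm comes only from computing norms, and it looks avoidable. For linear systems it is avoidable: given bounds on the singular values, Chebyshev iteration halves the residual in $O(\kappa)$ exchanges between neighbors, where $\kappa$ is the condition number.

We show that for nonlinear systems the logarithm is necessary. For $\kappa$ between an absolute constant and $\sqrt n$, halving the residual takes $\Omega(\kappa\log n)$ exchanges, even at bounded degree (Theorem 4.1). A randomized method with free local computation attains this order on every sparsity pattern, provided the hypotheses hold on the whole space (Theorem 2.1). At a fixed, sufficiently large condition number and degree, we also prove that a concurrent-read, exclusive-write (CREW) PRAM needs logarithmic time. Moreover, a procedure that computes each coordinate separately must read $\Omega(n)$ equations for some coordinate.

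Lower bounds under Polyak's inequality are known for first-order methods [4] and for Gauss–Newton methods [5]. They count calls to an oracle for a function of many unknowns, whereas we allow an equation to be read in its entirety. Locality of solutions is known for band matrices [6], and for nonlinear programs near a solution under second-order conditions [7]. Our upper bound is global and uses no second derivatives. The closest lower bound that we know is due to Andoni *et al.* [8]: approximating one coordinate of the solution of a sparse, well-conditioned linear system, relative to its maximum norm, can take $n^{\Omega(1)}$ probes. Our bound is linear in $n$, and it concerns halving the Euclidean residual, which takes only $O(1)$ probes per coordinate for such linear systems.

Several tools are borrowed. The random clusters are those of Miller *et al.* [9], which were used to improve local potentials in Ref. [10]. Hiding signs in expanding parity constraints is familiar from property testing [11], and stretching edges into paths from distributed lower bounds [12]. The slow change of a function across scales follows the spiral constructions in Refs [13, 14]. The PRAM argument is the degree method of Ref. [15].

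## 2. DESCRIPTION OF THE METHOD

Let $P=(f_1,\dots,f_m)^{\mathrm T}$ be continuously differentiable on $\mathbb R^n$, $n\ge2$, and put $F=\|P\|^2$. Norms are Euclidean unless marked otherwise. For $\kappa\ge1$, call $P$ *$\kappa$-regular* if, for some $c>0$,

$$\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|\ge c\|P(\mathbf x)\|,\qquad \|P'(\mathbf x)\|\le\kappa c\qquad\text{for all }\mathbf x. \tag{1}$$

The first inequality is condition (5) of Ref. [1].

A *pattern* of $P$ is a bipartite graph on the equations and unknowns such that $f_j$ depends only on the unknowns adjacent to $j$. We say that $f_j$ contains those unknowns. In the *network model*, each vertex is a processor. Processor $j$ knows the function $f_j$, processor $k$ knows the starting value of $x_k$, and all know $n$ and $\kappa$. In one round, neighbors exchange arbitrary messages and compute without restriction. At the end, processor $k$ outputs $x_k$.

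Two unknowns are called adjacent if they share an equation. Let $\operatorname{dist}$ be the resulting distance, and put

$$\beta=(300\kappa)^{-1},\qquad R=\beta^{-1}\ln(100n).$$

One *sweep* takes $\mathbf x$ to $\mathbf x^+$ as follows.

1. Each unknown $u$ draws an independent exponential variable $X_u$ of rate $\beta$. Its score at $k$ is $\min(X_u,R)-\operatorname{dist}(u,k)$.
2. An unknown $k$ is *free* if one score at $k$ exceeds all the others by more than 2. The owner of that score is the *center* of $k$. The other unknowns keep their values.
3. For each center $u$, let $F_u$ be the sum of the squares of the equations containing its free unknowns. These unknowns are reset so that $F_u$ does not increase and comes within $F_u(\mathbf x)/100$ of its infimum over them.

Scores change by at most 1 between adjacent unknowns. Hence the free unknowns of an equation share one center, and the problems in step 3 are independent. Step 2 only requires the variables $X_u$ within distance $R+2$, and a center is within distance $R$ of its free unknowns. A sweep therefore takes $O(\kappa\log n)$ rounds.

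The analysis uses the direction of Ref. [1], $h=F\,\nabla F/\|\nabla F\|^2$.

*Lemma 2.1*

Let $P$ satisfy (1). For every $\mathbf x$ there is a $C^1$ curve $\gamma$ on $[0,\infty)$, starting at $\mathbf x$ and tending to a zero $\gamma(\infty)$ of $P$, such that

$$F(\gamma(t))=e^{-t}F(\mathbf x),\qquad \|\gamma'(t)\|\le(2c)^{-1}e^{-t/2}\sqrt{F(\mathbf x)}. \tag{2}$$

*Proof.* We may assume $F(\mathbf x)>0$. On $\{F>0\}$ the field $h$ is continuous, $\langle\nabla F,h\rangle=F$, and $\|h\|\le\sqrt F/(2c)$. By Peano's theorem, $\gamma'=-h(\gamma)$ has a local solution, and every solution satisfies (2). On a bounded time interval it stays in a compact subset of $\{F>0\}$, so it extends to $[0,\infty)$. Its length is finite by (2). □

We compare a sweep with the point obtained by letting each unknown follow $\gamma$ for its own length of time.

*Lemma 2.2*

If $P$ is $\kappa$-regular, then $\mathbb E F(\mathbf x^+)\le0.08\,F(\mathbf x)$.

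*Proof.* Let $\Lambda_k$ be the difference between the two largest untruncated scores $X_u-\operatorname{dist}(u,k)$, and put $a_k=\lfloor\Lambda_k/2\rfloor$. For an unknown adjacent to no other, put $a_k=\infty$. Adjacent unknowns satisfy $|a_k-a_{k'}|\le1$.

Condition on the owner of the largest score at $k$ and on all the other variables $X_u$. By the memoryless property, $\Lambda_k$ is then a constant plus an exponential variable of rate $\beta$, so its density is at most $\beta$. Let $b_j$ be the least $a_k$ among the unknowns of $f_j$. If $b_j=i$, any fixed one of these unknowns has $a_k\in\{i,i+1\}$. Hence, for every integer $i\ge0$,

$$\Pr(a_k=i)\le2\beta,\qquad \Pr(b_j=i)\le4\beta. \tag{3}$$

Define $\mathbf y$ by $y_k=\gamma_k(a_k/\kappa)$. Equations with $b_j=\infty$ vanish at $\mathbf y$. Obtain $\mathbf y^{(i)}$ from $\gamma(i/\kappa)$ by replacing the coordinates with $a_k=i+1$ by those of $\gamma((i+1)/\kappa)$. If $b_j=i$, then $f_j(\mathbf y)=f_j(\mathbf y^{(i)})$. Since $P$ is $\kappa c$-Lipschitz,

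$$\sum_{b_j=i}f_j(\mathbf y)^2\le2\sum_{b_j=i}f_j(\gamma(i/\kappa))^2+2\kappa^2c^2\,\|\mathbf y^{(i)}-\gamma(i/\kappa)\|^2 .$$

By (2) and (3), the two terms on the right have expectations at most $8\beta e^{-i/\kappa}F(\mathbf x)$ and $\beta e^{-i/\kappa}F(\mathbf x)$. As $\sum_{i\ge0}e^{-i/\kappa}\le2\kappa$, we get

$$\mathbb EF(\mathbf y)\le18\beta\kappa F(\mathbf x)=0.06\,F(\mathbf x).$$

With probability at least $0.99$, no $X_u$ exceeds $R$. In that case $\mathbf y$ almost surely differs from $\mathbf x$ only in free unknowns, so $F(\mathbf x^+)\le F(\mathbf y)+0.01F(\mathbf x)$. In every case $F(\mathbf x^+)\le F(\mathbf x)$. The estimate follows. □

*Theorem 2.1*

Let $P$ be $\kappa$-regular, with any pattern, and let $0<\epsilon\le\frac12$. From any starting point $\mathbf x_0$, the method finds $\mathbf x$ with $\|P(\mathbf x)\|\le\epsilon\|P(\mathbf x_0)\|$, with probability at least $2/3$, in $O(\kappa\log n\,\log(1/\epsilon))$ rounds of the network model.

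*Proof.* Perform $r=\lceil\log_2(1/\epsilon)\rceil$ sweeps. By Lemma 2.2 and Markov's inequality, the probability that $F(\mathbf x)>4^{-r}F(\mathbf x_0)$ is at most $0.32^r<1/3$. □

*Remark 2.1*

Suppose that the unknowns, with their adjacency, form a $d$-dimensional rectangular grid. Freeze randomly shifted coordinate hyperplanes at spacing $\lceil d/\beta\rceil$, and use the cells between them as clusters. The distance $a_k$ to the nearest hyperplane satisfies (3). For fixed $d$, a sweep then takes only $O(\kappa)$ rounds.

## 3. DESCRIPTION OF THE HARD SYSTEMS

The construction has three parts. First, we hide a sequence of sign vectors in local parities. Next, we build a function with no small gradients, whose deep sublevel sets reveal the last vector. Finally, we turn this function into a sparse system. A bar over a vector denotes the mean of its coordinates, and $[N]=\{1,\dots,N\}$.

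Given permutations $\pi_{\tau,d,i}$ of $[N]$, where $\tau\in\{0,+,-\}$, $d\in[D]$ and $i\in[7]$, define the tuples

$$e_\tau(v,d)=(\pi_{\tau,d,1}v,\dots,\pi_{\tau,d,7}v).$$

*Lemma 3.1*

For every $\eta>0$ there are $D$ and $0<\alpha<1$ such that, for all large $N$, the permutations can be chosen with the following properties.

(a) For every $\tau$ and all $a_0,\dots,a_7\in[-1,1]^N$,

$$\Big|\frac1{DN}\sum_{v,d}a_0(v)\prod_{i=1}^7a_i(\pi_{\tau,d,i}v)-\prod_{i=0}^7\bar a_i\Big|\le\eta .$$

(b) For any $r\le\alpha N$ distinct labels $(\tau,v,d)$, at least $4r$ indices occur exactly once among the $7r$ entries of their tuples.

*Proof.* Choose the permutations independently and uniformly. By multilinearity, it suffices to prove (a) for sign vectors. The sum has mean $DN\prod\bar a_i$, and a transposition in one permutation changes it by at most 4. Revealing the $7DN$ values in turn, Azuma's inequality bounds the probability of failure by $2\exp(-\eta^2DN/224)$. For large $D$, the union over the $3\cdot2^{8N}$ choices has probability $o(1)$.

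If (b) fails for $r$ given labels, their tuples contain fewer than $5.5r$ distinct indices. Thus more than $1.5r$ entries repeat an earlier entry. For $r\le N/14$, each entry does so with conditional probability at most $14r/N$. The probability that (b) fails is therefore at most

$$\sum_{1\le r\le\alpha N}\Big(\frac{3eDN}{r}\Big)^r2^{7r}\Big(\frac{14r}N\Big)^{1.5r}=\sum_{1\le r\le\alpha N}\big(CD\sqrt{r/N}\big)^r,$$

with $C$ absolute. This is $o(1)$ for small $\alpha$. □

Fix such permutations; $\eta$ will be an absolute constant chosen in Lemma 3.4. Put $T=2\lceil\log_2N\rceil$, and let $\sigma_t(v)$, $0\le t\le T$, $v\in[N]$, be independent uniform signs. We call $t$ the *level*. Write $\sigma_t[e]$ for the product of $\sigma_t$ over the entries of $e$. The *clues at $v$* are

$$\sigma_0(v),\qquad \sigma_t[e_0(v,d)],\qquad \sigma_t[e_\pm(v,d)]\,\sigma_{t\pm1}(v), \tag{4}$$

for all $d$ and all $t$ for which they are defined.

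*Lemma 3.2*

If $S\subset[N]$ and $|S|\le\alpha N/(3D)$, then each sign $\sigma_T(v^*)$ is independent of the collection of all clues at the indices in $S$.

*Proof.* The clues and $\sigma_T(v^*)$ are characters of a product of two-element groups. If independence fails, $\sigma_T(v^*)$ is therefore identically a product of distinct clues at indices in $S$. Let $r_t$ count the factors whose tuple is at level $t$, and put $r_{T+1}=0$. Then $r_t\le3D|S|\le\alpha N$.

By Lemma 3.1(b), at least $4r_t$ signs occur exactly once in those tuples. For $t\ge1$, each such sign either is $\sigma_T(v^*)$ or is cancelled by the extra factor of a clue whose tuple is at a neighboring level. Hence

$$4r_t\le r_{t-1}+r_{t+1}+1,\qquad 1\le t\le T.$$

In particular, $r_t\ge\max(1,r_{t+1})$ implies $r_{t-1}\ge2r_t$. The largest $t$ with $r_t>0$ is at least $T-1$. Descending from it, we get $r_0\ge2^{T-1}\ge N$, a contradiction. □

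For the second part, put $s(\xi)=2\xi/\sqrt{1+\xi^2}$. Fix a $C^\infty$ even convex function $V$ with $V=0$ on $[-1,1]$ and $V'=1$ on $[2,\infty)$. For $i\in\{0,1\}$ and $0\le\lambda\le1$, define polynomials in $(s_0,s_1)$ by

$$W^*=(1-s_0)^2+s_1^2,\qquad W^{i,\lambda}=(1-s_i^7)^2+(s_{1-i}-\lambda s_i^7)^2 .$$

Let $\mathcal W$ be the compact family consisting of all $W^{i,\lambda}$, the convex combinations of $W^*$ and $W^{0,0}$, and those of $W^{0,1}$ and $W^{1,1}$. Each $W\in\mathcal W$ is nonnegative and has exactly one zero. This zero lies in $[0,1]^2$, and the Hessian there is positive definite.

Expanding the squares gives

$$W=U_0(s_0)+U_1(s_1)-Q(s_0,s_1).$$

Here $U_i$ is a combination of $s_i^2$ and $s_i^{14}$ with nonnegative coefficients of sum at least 1, so it is even and strictly convex. The polynomial $Q$ contains only the monomials $1$, $s_0$, $s_i^7$ and $s_i^7s_{1-i}$.

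For $\xi=(\xi_{iv})\in\mathbb R^{2N}$, call $(\xi_{iv})_{v\in[N]}$ *register $i$*. Put $\bar s_i=N^{-1}\sum_vs(\xi_{iv})$ and

$$H_W(\xi)=\frac1N\sum_{i,v}\big[U_i(s(\xi_{iv}))+V(\xi_{iv})\big]-Q(\bar s_0,\bar s_1). \tag{5}$$

Jensen's inequality gives $H_W\ge W(\bar s_0,\bar s_1)\ge0$. For a function $g$ of $\xi$, write $\mathcal Eg=g-\langle\xi,\nabla g\rangle$.

*Lemma 3.3*

There are absolute constants $0<\omega\le0.01$ and $\eta_0>0$ such that, for all $N$, all $W\in\mathcal W$ and all $\xi$ with $\|\nabla H_W(\xi)\|_1\le\eta_0$,

$$|\mathcal EH_W(\xi)|\le\omega/4\qquad\text{or}\qquad\mathcal EH_W(\xi)\ge4\omega. \tag{6}$$

If $W=W^*$, the first alternative holds.

*Proof.* Consider the function of two variables

$$J_W(\xi_0,\xi_1)=W(s(\xi_0),s(\xi_1))+V(\xi_0)+V(\xi_1).$$

Its critical points lie in a compact set independent of $W$, because $s'\to0$ and $|V'|\to1$ at infinity. It has exactly one zero, with positive definite Hessian. By compactness, this zero is uniformly isolated among the critical points. Hence all other critical values are at least $5\omega$, for some $0<\omega\le0.01$.

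Suppose that no $\eta_0$ works, and take counterexamples with $\|\nabla H_W\|_1\to0$. Along a subsequence, $W$ converges and the empirical distributions of the two registers converge weakly to probability measures $\mu_0,\mu_1$ on $[-\infty,\infty]$. We have $N\,\partial H_W/\partial\xi_{iv}=\Theta_i(\xi_{iv})$, where

$$\Theta_i(\xi)=\big[U_i'(s(\xi))-\partial_iQ(\bar s_0,\bar s_1)\big]s'(\xi)+V'(\xi).$$

The functions $s$, $s'$, $\xi s'$, $V'$ and $V-\xi V'$ extend continuously to $[-\infty,\infty]$. Thus $\|\nabla H_W\|_1$ and $\mathcal EH_W$ are continuous functions of $W$ and the two distributions. In the limit, $\Theta_i$ vanishes on the support of $\mu_i$.

Now $\Theta_i(\pm\infty)=\pm1$. On $\mathbb R$, the quotient $\Theta_i/s'$ is strictly increasing, since $U_i'\circ s$ is strictly increasing and $V'/s'$ is nondecreasing. So each $\mu_i$ is concentrated at one finite point. The two points form a critical point of $J_W$, and $\mathcal EH_W$ converges to its critical value. This value is $0$ or at least $5\omega$, which contradicts the failure of (6).

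For $W=W^*$, the derivatives $\partial_iQ$ are constant. The same monotonicity shows that the zero is the only critical point of $J_W$, so the limit is $0$. This proves the last assertion. □

We next let $W$ depend on a real parameter $\theta$. For $\theta\le1$ it is $W^*$, and on $[1,2]$ it passes to $W^{0,0}$. Then, for $t=0,\dots,T-1$ and $i=t\bmod2$, *stage $t$* uses three unit intervals to pass through

$$W^{i,0}\longrightarrow W^{i,1}\longrightarrow W^{1-i,1}\longrightarrow W^{1-i,0}$$

within $\mathcal W$. Each passage uses a fixed $C^\infty$ step function that is constant near the endpoints. For $\theta\ge3T+2$, $W$ remains equal to $W^{0,0}$.

In stage $t$, assign the signs $\sigma_t$ to register $i$ and $\sigma_{t+1}$ to register $1-i$. Keep the first assignment for $\theta\le2$ and the last for $\theta\ge3T+2$. Let $H_\theta(\xi)$ be the function (5), evaluated after multiplying each coordinate by its assigned sign. Between two stages, the function is even in every coordinate of the register whose signs change. Hence $H_\theta$ is smooth in $\theta$.

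To make it sparse, suppose that register $i$ has level $t$ and the other register has level $t\pm1$. Replace $\bar s_i^{\,7}$ and $\bar s_i^{\,7}\bar s_{1-i}$, respectively, by the averages over $v$ and $d$ of

$$\prod_{a\in e_0(v,d)}\sigma_t(a)s(\xi_{ia})\qquad\text{and}\qquad \sigma_{t\pm1}(v)s(\xi_{1-i,v})\prod_{a\in e_\pm(v,d)}\sigma_t(a)s(\xi_{ia}).$$

The result has the form $g_\theta=N^{-1}\sum_vg_{\theta,v}$, and each term is smooth in $(\theta,\xi)$. The term $g_{\theta,v}$ depends on the signs only through the clues (4) at $v$. It contains only the $\xi_{ia}$ for which $a=v$ or $a$ is an entry of some $e_\tau(v,d)$. Moreover,

$$|g_\theta-H_\theta|+\|\nabla g_\theta-\nabla H_\theta\|_1+|\mathcal Eg_\theta-\mathcal EH_\theta|\le C_0\eta,\qquad|\partial_\theta g_\theta|\le C_0, \tag{7}$$

where $C_0\ge1$ is independent of $\eta$, $D$ and $N$.

Indeed, the estimate for the values is Lemma 3.1(a), since $|s|\le2$. A derivative of one of the averages in a direction $\mathbf a$ is a sum of at most eight multilinear forms of the same kind. In each, one factor $s(\xi_{iv})$ is replaced by $a_{iv}s'(\xi_{iv})$. This factor is bounded by 2 both when $\|\mathbf a\|_\infty\le1$ and when $\mathbf a=\xi$, so Lemma 3.1(a) applies again. The last bound in (7) holds because only the bounded polynomial terms depend on $\theta$.

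Finally, we let $\theta$ grow like the logarithm of a scale. For $\mathbf z=(\mathbf p,y)\in\mathbb R^{2N}\times\mathbb R$, put

$$\rho=\sqrt{1+y^2},\qquad\theta=\nu\operatorname{arsinh}y,\qquad\nu=\omega/(8C_0),$$

$$\phi_v(\mathbf z)=\rho\,g_{\theta,v}(\mathbf p/\rho)-\omega y,\qquad G=\sum_v\phi_v .$$

Let $Y=\sinh((3T+2)/\nu)$. Then $Y=N^{O(1)}$.

*Lemma 3.4*

For a suitable absolute constant $\eta$, there are absolute constants $A\ge1$ and $c_0>0$ such that, for all signs:

(a) $\phi_v(\mathbf 0)=1$, and all first and second partial derivatives of $\phi_v$ are bounded by $A$;

(b) $\|\nabla G\|_1\ge c_0N$ everywhere;

(c) if $G(\mathbf p,y)\le-NY$, then $\sigma_T(v)p_{0v}>0$ for at least $0.9N$ indices $v$.

*Proof.* Choose $\eta$ with $C_0\eta\le\min(\eta_0/2,\omega/8)$.

(a) We have $\phi_v(\mathbf 0)=W^*(0,0)=1$. For $r=1,2$, the derivatives of order $r$ of $s(p/\rho)$ and of $\theta$, with respect to $(p,y)$, are $O(\rho^{-r})$. The same is then true of the polynomial part of $g_{\theta,v}$, which is bounded. Its product with $\rho$ therefore has bounded first and second derivatives. So does $\rho V(p/\rho)$, since $V'$ and $V-\xi V'$ are bounded and $V''$ has compact support.

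(b) At $\xi=\mathbf p/\rho$,

$$\nabla_{\mathbf p}G=N\nabla g_\theta,\qquad N^{-1}\partial_yG=(y/\rho)\,\mathcal Eg_\theta+\nu\,\partial_\theta g_\theta-\omega .$$

Suppose that $\|\nabla_{\mathbf p}G\|_1\le\eta_0N/2$. By (7), Lemma 3.3 applies to $H_\theta$, since its statement is unaffected by changing the signs of coordinates. In the first alternative of (6),

$$N^{-1}\partial_yG\le\omega/4+\omega/8+\omega/8-\omega=-\omega/2 .$$

In the second, $W\ne W^*$. Then $\theta>1$, $y>1$ and $y/\rho>1/2$, so

$$N^{-1}\partial_yG\ge2\omega-\omega/8-\omega/8-\omega\ge\omega/2.$$

Take $c_0=\min(\eta_0,\omega)/2$.

(c) Since $g_\theta\ge-\omega/8$, we have $G/N\ge-\omega\rho/8-\omega y$, which exceeds $-Y$ whenever $y\le Y$. Hence $y>Y$, so $W=W^{0,0}$ and register 0 has the signs $\sigma_T$. From $G<0$ we get $g_\theta<\omega$ and $H_\theta\le2\omega$.

Let $q$ be the fraction of indices with $\sigma_T(v)p_{0v}>0$, and let $B$ be the mean of $s(\xi_{0v})^{14}$. By Hölder's inequality, the mean of $\sigma_T(v)s(\xi_{0v})$ is at most $q^{13/14}B^{1/14}$. Therefore

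$$0.02\ge H_\theta\ge1-2q^{13/2}\sqrt B+B\ge1-q^{13},$$

and $q\ge0.9$. □

From now on $D$ and $\alpha$ are absolute constants, and $N$ is large and even. Each $\phi_v$ contains $O(1)$ variables. Each variable other than $y$ occurs in $O(1)$ terms.

For each variable $z_k$, choose a graph $\Gamma_k$ on the terms containing it. For $y$ take a 3-regular expander, and for the other variables take a path. We use the fact [16] that there is $h_0>0$ such that, for all large even $N$, some 3-regular graph on $N$ vertices has at least $h_0|S|$ edges leaving every set $S$ of at most half the vertices. After decreasing $h_0\le1$, the paths have this expansion property too. Integrating over level sets gives

$$\sum_{vv'\in\Gamma_k}|\chi_v-\chi_{v'}|\ge h_0\sum_v|\chi_v|\qquad\text{if $0$ is a median of }\chi. \tag{8}$$

Applying (8) to $\chi|\chi|$ and using the Cauchy–Schwarz inequality gives, for the same $\chi$,

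$$\sum_v\chi_v^2\le6h_0^{-2}\sum_{vv'\in\Gamma_k}(\chi_v-\chi_{v'})^2. \tag{9}$$

We now define the system. Fix an integer $\ell\ge1$ and put

$$K=8A/h_0,\qquad b=4Y,\qquad\psi(r)=\sqrt{r^2+(\delta/\ell)^2}-\delta/\ell,$$

where the absolute constant $0<\delta\le1$ is chosen in Lemma 3.5. Give each term $\phi_v$ its own copies $\mathbf z^v=(z_k^v)$ of its variables.

Orient the edges of the graphs $\Gamma_k$. For an edge of $\Gamma_k$ from $v$ to $v'$, introduce a *wire*. It has unknowns $\zeta_1,\dots,\zeta_{\ell-1}$ and $w_0,\dots,w_\ell$, and equations

$$f_a=b+K\psi(\zeta_a-\zeta_{a-1})+w_a-w_{a-1},\qquad a=1,\dots,\ell, \tag{10}$$

where $\zeta_0=z_k^v$ and $\zeta_\ell=z_k^{v'}$. There are also $N$ *main equations*

$$f_v=b-1+\phi_v(\mathbf z^v)+\sum_{\text{wires from }v}w_0-\sum_{\text{wires to }v}w_\ell . \tag{11}$$

Let $P_\sigma$ be the system (10), (11). It has $\Theta(N)$ wires, $O(1)$ of them at each $v$. Hence it has $\Theta(N\ell)$ equations and unknowns. Also, $P_\sigma(\mathbf 0)=b\mathbf 1$. For a vector $\mathbf x$ of all the unknowns, let $\hat{\mathbf z}=(\hat{\mathbf p},\hat y)$ consist of the lower medians of the copies of each variable.

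*Lemma 3.5*

For a suitable $\delta$, there is an absolute constant $C$ such that $\|\mathbf u\|\le C\ell\,\|P_\sigma'(\mathbf x)^{\mathrm T}\mathbf u\|$ for all $\sigma$, $\mathbf x$ and $\mathbf u$.

*Proof.* Below, $C$ denotes absolute constants independent of $\delta$. Put $\mathbf r=P_\sigma'(\mathbf x)^{\mathrm T}\mathbf u$, and let $u_*$ be a median of the components $u_v$ at the main equations. Along a wire, write $u_0=u_v$ and $u_{\ell+1}=u_{v'}$. The component of $\mathbf r$ at $w_a$ is

$$r(w_a)=u_a-u_{a+1}. \tag{12}$$

Thus $(u_a-u_v)^2\le(\ell+1)\sum_{a'} r(w_{a'})^2$ on that wire. Inequality (9) for the expander gives $\sum_v(u_v-u_*)^2\le C\ell\|\mathbf r\|^2$. Summing along the wires, we obtain

$$\|\mathbf u-u_*\mathbf 1\|\le C\ell\|\mathbf r\|.$$

It remains to prove

$$N|u_*|\le C\|\mathbf r\|_1, \tag{13}$$

since then $\|u_*\mathbf 1\|\le C\sqrt{\ell/N}\,\|\mathbf r\|_1\le C\ell\|\mathbf r\|$. By homogeneity, we may assume $u_*=1$.

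For a wire $e$, put

$$\varepsilon_e=\max_a|u_a-1|+\sum_{a=1}^{\ell-1}|r(\zeta_a)|.$$

By (8) and (12),

$$\sum_v|u_v-1|+\sum_e\varepsilon_e\le C\|\mathbf r\|_1. \tag{14}$$

Let $q_a=K\psi'(\zeta_a-\zeta_{a-1})$, and write $q_e=q_1$. Then $|q_a|\le K$ and $r(\zeta_a)=u_aq_a-u_{a+1}q_{a+1}$ for $1\le a<\ell$. It follows that

$$|q_a-q_e|\le3K\varepsilon_e\qquad\text{for all }a. \tag{15}$$

For each copy $z_k^v$, define

$$r^*_{kv}=\partial_k\phi_v(\mathbf z^v)-\sum_{e\text{ from }v}q_e+\sum_{e\text{ to }v}q_e ,$$

the sums being over the wires of $\Gamma_k$. The true component $r(z_k^v)$ has the same form, with $u_v\partial_k\phi_v$, $u_1q_1$ and $u_\ell q_\ell$ in the three places. By (14) and (15),

$$\sum_{k,v}|r^*_{kv}|\le C\|\mathbf r\|_1. \tag{16}$$

Next we bound the disagreement between copies. Let $\chi_{kv}$ be $z_k^v-\hat z_k$, truncated to $[-1,1]$. For a wire $e$ of $\Gamma_k$ from $v$ to $v'$, put $\chi_e=\chi_{kv'}-\chi_{kv}$. We claim that

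$$q_e\chi_e\ge\tfrac14K|\chi_e|-30K\varepsilon_e-K\delta. \tag{17}$$

If $\varepsilon_e>1/12$, this follows from $|q_e|\le K$ and $|\chi_e|\le2$. Otherwise $|q_a-q_e|\le K/4$ by (15), and there are two cases.

(a) If $|q_e|>K/4$, all increments $\zeta_a-\zeta_{a-1}$ have the sign of $q_e$. Hence $q_e\chi_e\ge K|\chi_e|/4$.

(b) If $|q_e|\le K/4$, then $|\psi'|\le1/2$ at every increment. Each increment is then at most $\delta/\ell$ in absolute value, so $|\chi_e|\le\delta$.

In both cases (17) holds. Put $Z=\sum_{k,v}|\chi_{kv}|$. From (16), (17), (14) and (8),

$$C\|\mathbf r\|_1\ge\sum_{k,v}r^*_{kv}\chi_{kv}\ge-AZ+\sum_eq_e\chi_e\ge(\tfrac14Kh_0-A)Z-C\|\mathbf r\|_1-C\delta N .$$

As $Kh_0/4=2A$, we get $Z\le C(\|\mathbf r\|_1+\delta N)$.

In the sum of $r^*_{kv}$ over $v$, the terms $q_e$ cancel. By Lemma 3.4(a),

$$|\partial_k\phi_v(\mathbf z^v)-\partial_k\phi_v(\hat{\mathbf z})|\le2A\sum_{k'}|\chi_{k'v}| .$$

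Each term contains $O(1)$ variables, so Lemma 3.4(b) yields

$$c_0N\le\|\nabla G(\hat{\mathbf z})\|_1\le\sum_{k,v}|r^*_{kv}|+CZ\le C(\|\mathbf r\|_1+\delta N).$$

Choosing $\delta\le c_0/(2C)$ proves (13). □

*Theorem 3.1*

There are absolute constants $\Delta$ and $C_1$ such that, for every large even $N$ and every $\ell\ge1$, the systems $P_\sigma$ have the following properties.

(a) They are $C^\infty$, have at most $C_1N\ell$ unknowns, and share a pattern of degree at most $\Delta$. The main equation $f_v$ depends on $\sigma$ only through the clues at $v$. The other equations do not depend on $\sigma$.

(b) At every point the Jacobian has full row rank, with singular values in $[(C_1\ell)^{-1},C_1]$. In particular, $P_\sigma$ is $C_1^2\ell$-regular.

(c) The Jacobian is $O(\ell)$-Lipschitz, and $\|P_\sigma(\mathbf 0)\|=(N\ell)^{O(1)}$.

(d) If $\|P_\sigma(\mathbf x)\|\le\frac12\|P_\sigma(\mathbf 0)\|$, then $\sigma_T(v)\hat p_{0v}>0$ for at least $0.9N$ indices $v$.

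*Proof.* Part (a) holds by construction. The first partial derivatives of the equations are $O(1)$, and the second are $O(\ell)$. With the bound on the degree, Lemma 3.5 and $Y=N^{O(1)}$, this gives (b) and (c).

For (d), add all $m$ equations. The unknowns $w_a$ cancel, and the sum is at most $\sqrt m\,\|P_\sigma(\mathbf x)\|\le mb/2$. Thus

$$\sum_v\phi_v(\mathbf z^v)+K\sum_{\text{wires}}\sum_a\psi(\zeta_a-\zeta_{a-1})\le N-mb/2. \tag{18}$$

On each wire, the inner sum is at least $|\zeta_\ell-\zeta_0|-\delta$. By (8), the second term of (18) is at least $A\sum_{k,v}|z_k^v-\hat z_k|-O(N)$. By Lemma 3.4(a), the left side of (18) is therefore at least $G(\hat{\mathbf z})-O(N)$. Since $m\ge N$ and $b=4Y$,

$$G(\hat{\mathbf z})\le-2NY+O(N)\le-NY$$

for large $N$. Now apply Lemma 3.4(c). □

## 4. PARALLEL COMPUTATION

Besides the network model, we consider two models in which any equation can be reached directly.

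In the *CREW PRAM*, input cell $j$ holds a complete description of $f_j$. In one step, each processor reads a cell, computes, and may write into a cell. No two processors may write into the same cell in the same step. The number of processors, the size of a cell and the local computation are unrestricted. Each coordinate of the output is left in a designated cell. At bounded degree, this machine can evaluate an equation or a partial derivative in constant time, as assumed in Ref. [1].

In the *probe model*, each coordinate of the output is computed by its own procedure, which adaptively reads complete equations. The procedures share random bits but do not communicate.

In all three models the lower bounds allow shared randomness and advance knowledge of the pattern. Costs are measured in the worst case.

Say that a function of $\sigma$ has *order at most $d$* if it is a linear combination of functions each determined by at most $d$ equations of $P_\sigma$. The order of a product is at most the sum of the orders.

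*Lemma 4.1*

Run a deterministic CREW PRAM on the systems $P_\sigma$. After $t$ steps, the indicator that a given cell has a given content has order at most $3^t$. The same holds for the state of a processor.

*Proof.* The assertion holds for $t=0$. Suppose that it holds with bound $d$ before some step. The new state of a processor is determined by its old state and the content of the cell selected by that state. Its indicator is thus a sum of products of two old indicators, and has order at most $2d$. The same bound holds for the indicator that the processor writes a given value into a given cell.

Since writes are exclusive, the indicator that no processor writes into a cell is 1 minus a sum of such indicators. The cell holds a value after the step if it was just written there, or if it was there before and nobody wrote. This gives order at most $3d$. All sums are finite, because there are finitely many $\sigma$. □

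*Theorem 4.1*

There are absolute constants $\kappa_0$ and $\Delta$ such that the following holds for $\kappa\ge\kappa_0$ and all large $n$. Suppose that a randomized algorithm, started at $\mathbf 0$, outputs $\mathbf x$ with

$$\|P(\mathbf x)\|\le\tfrac12\|P(\mathbf 0)\|$$

with probability at least $2/3$, for every $\kappa$-regular $C^\infty$ system in $n$ unknowns with a pattern of degree at most $\Delta$. Then:

(a) in the network model, it uses $\Omega(\kappa\log n)$ rounds, provided $\kappa\le\sqrt n$;

(b) on a CREW PRAM, it uses at least $\log_3n-O(1)$ steps;

(c) in the probe model, it reads $\Omega(n)$ equations for some coordinate.

*Proof.* Put $\kappa_0=C_1^2$. Take $\ell=\lfloor\kappa/\kappa_0\rfloor$ in case (a), and $\ell=1$ otherwise. Let $N$ be the largest even integer with $C_1N\ell\le n$. Use the systems $P_\sigma$, adding unused unknowns to reach $n$. Fix the random bits so that the algorithm succeeds for at least two thirds of all $\sigma$.

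Let $I_v=1$ if the output has $\hat p_{0v}>0$, and $I_v=-1$ otherwise. This sign is determined by $O(1)$ fixed coordinates of the output.

Suppose that every $I_v$ has order at most $\alpha N/(3D)$. By Lemma 3.2 and Theorem 3.1(a), $\mathbb E[I_v\sigma_T(v)]=0$. The expected fraction of indices with $I_v=\sigma_T(v)$ is then $1/2$. But by Theorem 3.1(d), it is at least $\frac23\cdot0.9=0.6$. Hence

$$\text{some }I_v\text{ has order greater than }\alpha N/(3D). \tag{19}$$

(a) Group each main equation with its copies $\mathbf z^v$. A path in the pattern from one group to another must cross a wire, which takes at least $\ell$ steps. Each group meets $O(1)$ wires. After $r$ rounds, $I_v$ therefore depends on at most $C^{1+r/\ell}$ main equations, with $C$ absolute. By (19), $r=\Omega(\ell\log N)$. Since $\ell=\Omega(\kappa)$ and $N=\Omega(\sqrt n)$, this is $\Omega(\kappa\log n)$.

(b) By Lemma 4.1, $I_v$ has order $O(3^t)$ after $t$ steps. Here $N=\Omega(n)$, so (19) gives $3^t=\Omega(n)$.

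(c) If each coordinate uses at most $q$ probes, then $I_v$ is computed by a decision tree of depth $O(q)$. Summing over its leaves shows that $I_v$ has order $O(q)$. By (19), $q=\Omega(n)$. □

*Remark 4.1*

Part (a) is matched by Theorem 2.1. Part (b) is also of the right order for this PRAM when $m=O(n)$, since one processor can collect all the descriptions in $O(\log m)$ steps.

*Remark 4.2*

The factor $\frac12$ in Theorem 4.1 may be replaced by any $1-\vartheta$ with $0<\vartheta<1$, even one depending on $n$. It suffices to take $b=2Y/\vartheta$. The Jacobian is unchanged, and the right side of (18) becomes $N-\vartheta mb$. Thus no CREW iteration of time $o(\log n)$ can guarantee, on this class, a contraction factor below 1 that depends only on $n$ and $\kappa$.

## 5. CONCLUDING REMARKS

For $\kappa_0\le\kappa\le\sqrt n$, halving the residual under (1) takes $\Theta(\kappa\log n)$ rounds in the network model. The factor $\log n$ disappears for linear systems and for grids of fixed dimension. If $\nabla F$ has a known Lipschitz constant $O(\kappa^2c^2)$, steepest descent with a fixed step takes $O(\kappa^2)$ rounds, independently of $n$. The lower bound therefore depends on the absence of such a constant from the hypotheses of Ref. [1], although by Theorem 3.1(c) polynomially large smoothness parameters already produce it.

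The hard systems are underdetermined. Adding equations $0=0$ makes them square and preserves (1), but our lower bounds do not cover square systems with a nonsingular Jacobian. We also do not know whether the product $\log n\,\log(1/\epsilon)$ in Theorem 2.1 is necessary for small $\epsilon$. Finally, Theorem 2.1 bounds communication only, and the problems inside the clusters may be expensive to solve.
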